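\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\maj}{p^{\mathrm{maj}}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Truthful and robust aggregation of validator losses:\\ a zonotope criterion and tight bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In blockchain based federated learning, validators report the losses of the workers' models and a rule converts the reports into aggregation weights. Rewards should keep selfish validators honest, and the rule should withstand malicious ones. We determine when both goals can be met in dominant strategies. We assume that a validator's utility in a block is linear in the weights and in money, and we allow all randomized rules and all rewards computed from the reports. First, a truthful rule can stay within a constant of the best weights in a polytope, despite one malicious validator with unrestricted reports, if and only if the polytope is a zonotope. For an odd number of validators, the only truthful rule that is exactly optimal against every minority is a sum of binary majority votes, up to ties. The simplex used by softmax aggregation fails this criterion for $K\ge3$ workers. Second, for every compact, convex and downward closed set of weights we find the exact fraction of the best loss reduction that can be guaranteed. It is $1/K$ when the weights sum to at most one. Third, for bounded scores on the simplex, $K\ge3$, and a malicious fraction $0<\beta\le1/2$, the optimal regret of a truthful rule is $\Theta(\beta/\log(e/\beta))$.
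\end{abstract}

\section{Introduction}
Federated learning (FL) trains one model on data that remain with their owners. Blockchain based federated learning (BCFL) also removes the trusted server, so the participants themselves must judge the submitted models. A committee of validators usually performs this task. Its members evaluate the models on private data, and nobody else can check what they report.

A validator may misreport for two reasons. A \emph{malicious} validator wants to damage the model whatever the cost. A \emph{selfish} validator wants a model that suits its own data, and it responds to rewards. The hope behind BCFL is that robust aggregation handles the first kind while the currency of the blockchain handles the second. In the SABFL framework of Wu and Klabjan \cite{sabfl}, the weights are the softmax of the negated average reported losses. Those authors prove convergence with accurate validators, test malicious validators experimentally, and leave the reward mechanism unspecified.

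We ask whether any rule and any rewards can complete such a design. Either goal alone is easy. Softmax of the average can be made truthful by payments \cite{huang}, but a single validator with unrestricted reports controls the average. Choosing the model with the best median report is robust to a malicious minority. We show that the two goals are compatible only for special sets of weights, and we compute what is lost otherwise. Throughout, truthful means that honest reporting is a dominant strategy within a block, for utilities that are linear in the weights and in money.

We make three contributions. First, we characterize the polytopes of weights over which a truthful rule has bounded regret against one malicious validator. They are the zonotopes, that is, the sums of line segments. We also show that majority voting on each segment is essentially the only truthful rule with zero regret against every minority of an odd committee. Second, for downward closed convex sets we find the exact multiplicative price of truthfulness. As a consequence, if only $N\le K/3$ of the $K$ workers are honest and the adversary chooses whom to corrupt in each block, every truthful loss based rule with weights of sum at most one needs $\Omega(\frac KN\log\frac1\varepsilon)$ blocks to reach relative error $\varepsilon$ on a problem that the median solves in one block. Majority voting matches this bound. Third, for bounded scores such as accuracies we determine the optimal regret on the simplex up to absolute constants. The lower bounds assume no continuity, symmetry or unanimity of the rule and no budget on the rewards.

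Section \ref{related} reviews earlier work. Section \ref{framework} gives the model and the theorems, Section \ref{examples} applies them to common sets of weights, and Section \ref{conclusion} concludes. All proofs are in the Appendix.

\section{Related Works}\label{related}
Zeno \cite{zeno} and Bant \cite{bant} score updates by a validation loss and tolerate a majority of malicious workers, but a trusted server computes the loss. VBFL \cite{vbfl} lets validators vote on each update, and our Algorithm \ref{alg} is this idea with a fixed denominator. Dong et al.\ \cite{dong} add stakes to such votes. Chakarov et al.\ \cite{chakarov} obtain approximate Bayesian truthfulness in FL through payments, and Witt et al.\ \cite{witt} give peer prediction rewards that tolerate malicious clients under a model of correlated labels. El-Mhamdi et al.\ \cite{geomed} study manipulation of the geometric median without payments. Mixed populations of rational and faulty agents appear in \cite{bar,eliaz}. Our results bound what any rule can achieve in dominant strategies.

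The closest classical result is the theorem of Roberts \cite{roberts}. On an unrestricted domain, a deterministic truthful rule onto at least three alternatives maximizes a weighted sum of the reports plus offsets. This already excludes robust deterministic selection of one model. Extensions to other domains are given in \cite{carbajal,mishra}. Aggregation rules output fractional weights, which correspond to mechanisms that are truthful in expectation. Roberts' theorem does not cover these, and in some settings they are provably stronger than lotteries over deterministic truthful mechanisms \cite{dughmi}.

Without money, binary votes are known building blocks of strategyproof rules \cite{bsz,gibbard,nehring}. Chen and Wang \cite{sphere} represent the mean outcome of certain efficient strategyproof lotteries on a sphere as an integral of committee votes over directions. In our setting payments permit many other rules, including softmax, and it is robustness that forces the voting structure. Our proofs use Rochet's characterization of truthfulness \cite{rochet} and a differential identity that is an instance of John's equation \cite{john}.

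\section{Truthful Aggregation Framework}\label{framework}
\subsection{Architecture}
A block starts from a global model $\tilde{\mathbf w}$, and $K$ workers submit models $\mathbf w_1,\dots,\mathbf w_K$. Validator $j\in\{1,\dots,V\}$ has a private loss $F_j$. It is asked for its vector of \emph{gains} $v_j\in\R^K$, where $v_{ji}=F_j(\tilde{\mathbf w})-F_j(\mathbf w_i)$. A \emph{rule} maps the profile $v=(v_1,\dots,v_V)$ to weights $p(v)$ in a compact convex set $Z\subset\R^K$, and the next model is
\begin{equation}\label{update}
\tilde{\mathbf w}^+=\tilde{\mathbf w}+\sum_{i=1}^Kp_i(v)(\mathbf w_i-\tilde{\mathbf w}).
\end{equation}
A randomized rule is represented by its expected weights. In SABFL the set $Z$ is the probability simplex and $p(v)=\mathrm{softmax}(\frac1V\sum_jv_j)$.

\subsection{Majority Aggregation}
A \emph{zonotope} is a set $Z=z_0+\sum_k[0,u_k]$ with finitely many nonzero vectors $u_k$. Its \emph{majority rule} holds one vote per segment:
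\begin{equation}\label{majority}
\maj(v)=z_0+\sum_ku_k\,\mathbb I\big[\ip{u_k}{v_j}>0\text{ for more than }V/2\text{ validators }j\big].
\end{equation}
We call $v$ \emph{tie-free} if $\ip{u_k}{v_j}\ne0$ for all $j,k$. Algorithm \ref{alg} is the case $Z=[0,1/K]^K$. The weight of a rejected model stays on the current model and is not passed to the other workers.

\begin{algorithm}[h]
\caption{Majority aggregation}\label{alg}
\begin{algorithmic}
\For{block $r=1,2,\dots$}
\State Each worker $i$ trains from $\tilde{\mathbf w}^{r-1}$ and broadcasts $\mathbf w_i^r$
\State Each validator reports its gain for every $\mathbf w_i^r$
\State Let $S_r$ be the set of workers with a positive gain at more than $V/2$ validators
\State The miner posts $\tilde{\mathbf w}^r=\tilde{\mathbf w}^{r-1}+\frac1K\sum_{i\in S_r}(\mathbf w_i^r-\tilde{\mathbf w}^{r-1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
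Table \ref{notation} collects the notation. The first assumption describes a selfish validator.

\begin{table}[h]
\centering
\begin{tabular}{c|l}
\hline
Symbols & Meaning\\ \hline
$f$, $\beta=f/V$ & Number and fraction of malicious validators\\
$h_Z(t)$ & Best available gain $\max_{z\in Z}\ip tz$\\
$\alpha(t)$ & The maximizer in $h_Z(t)$, which is unique for almost every $t$\\
$v+t$ & The profile $(v_1+t,\dots,v_V+t)$, for $t\in\R^K$\\
$p(t)$ & The weights when every validator reports $t$\\
$e_i$, $\one$ & Coordinate vectors and the vector of ones\\ \hline
\end{tabular}
\caption{Notation}\label{notation}
\end{table}

\begin{assumption}\label{linear}
The utility of a validator with true gains $v_j$ is $\ip{v_j}{p}$ plus its reward. The reward is an arbitrary real function $\pi_j$ of the reports in the block.
\end{assumption}

The linear term is the expected loss reduction when the weights are used as probabilities of selecting a model. The assumption also covers the average (\ref{update}) when $F_j(\mathbf w)=A(\mathbf w)-\ip{\theta_j}{\mathbf w}$ with a known common $A$, as for least squares with a common design. In that case the loss reduction is $\ip{v_j}p$ plus a known function of $p$, which the reward can absorb. If the updates are linearly independent, then $v_j$ ranges over $\R^K$ as $\theta_j$ varies. This motivates the second assumption, which we remove in Section \ref{general}.

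\begin{assumption}\label{domain}
Every vector in $\R^K$ is a possible gain vector and a permitted report.
\end{assumption}

A rule is \emph{truthful} if there are rewards such that, for all $j$, $v$ and $v_j'$,
\[
\ip{v_j}{p(v)}+\pi_j(v)\ge\ip{v_j}{p(v_j',v_{-j})}+\pi_j(v_j',v_{-j}).
\]
We ask for robustness only in the most favorable case, in which all honest validators observe the population gains $t$ exactly. This makes the lower bounds stronger. The \emph{regret} against $f$ malicious validators is
\[
\Reg_f(p)=\sup\{h_Z(t)-\ip t{p(v)}:\ v_j=t\text{ for all but at most }f\text{ validators}\}.
\]

\begin{theorem}\label{zonotope}
Suppose Assumptions \ref{linear} and \ref{domain} hold, $V\ge3$, and $Z$ is a polytope. The following are equivalent.
\begin{enumerate}
\item[(a)] Some truthful rule has $\Reg_1(p)<\infty$.
\item[(b)] Some truthful rule has $\Reg_f(p)=0$ for every $f<V/2$.
\item[(c)] $Z$ is a zonotope.
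\end{enumerate}
Moreover, if $V=2f+1$, every truthful rule with $\Reg_f(p)=0$ equals $\maj$ at every tie-free profile.
\end{theorem}

Thus either one validator can cause unbounded regret, or every minority is harmless. The majority rule needs no rewards, so money does not enlarge the class of polytopes in the theorem.

When bounded regret is impossible, we can ask for a fraction of the best gain. A set $Z\subset\R_+^K$ is \emph{downward closed} if $0\le z'\le z\in Z$ implies $z'\in Z$. Such a set permits keeping the current model. For $Z\ne\{0\}$ define
\[
b_i=\max_{z\in Z}z_i,\qquad\rho(Z)=\max\{\rho:\rho b\in Z\}.
\]

\begin{theorem}\label{price}
Suppose Assumptions \ref{linear} and \ref{domain} hold, $V\ge3$, and $Z\ne\{0\}$ is compact, convex and downward closed. Let $\rho>0$ and $C<\infty$. If a truthful rule satisfies
\begin{equation}\label{fraction}
\ip t{p(v)}\ge\rho\,h_Z(t)-C
\end{equation}
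whenever all validators but one report $t$, then $\rho\le\rho(Z)$. Conversely, the majority rule of the box $\prod_i[0,\rho(Z)b_i]$ satisfies (\ref{fraction}) with $\rho=\rho(Z)$ and $C=0$ whenever more than half of the validators report $t$.
\end{theorem}

For $Z_0=\{p\ge0:\sum_ip_i\le1\}$ we have $\rho(Z_0)=1/K$, so Algorithm \ref{alg} is optimal. The same factor governs convergence over many blocks. Let $F$ be the population loss, let $F^*$ be its minimum, and put $G_r=F(\tilde{\mathbf w}^r)-F^*$.

\begin{corollary}\label{rate}
Suppose $N\ge1$ of the $K$ workers are honest in each block.
\begin{enumerate}
\item[(a)] Let $F$ be convex and $f<V/2$. In block $r$, let the gains reported by honest validators be within $\epsilon_r$ of the population gains, and let each honest worker have conditional expected gain at least $\theta G_{r-1}$. Then Algorithm \ref{alg} satisfies $\mathbb EG_r\le(1-\theta N/K)\,\mathbb EG_{r-1}+\epsilon_r$.
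\item[(b)] Let $V\ge3$, $n=\lfloor K/N\rfloor\ge3$ and $\frac1{n-1}<\rho<1$. Let $F(w)=w^2$ and $\tilde w^0>0$. Suppose honest validators are exact and honest workers return the minimizer. Let each block use a rule with values in $Z_0$ that is truthful under Assumptions \ref{linear} and \ref{domain} and is chosen from the history of earlier blocks. An adversary that chooses the $K-N$ malicious workers and one malicious validator anew in each block can force $G_R\ge(1-\rho)^{2R}G_0$ for all $R$.
\end{enumerate}
\end{corollary}

In the setting of (b) we have $\theta=1$ and $\epsilon_r=0$. For $\varepsilon\le1/2$, the optimal number of blocks needed for $G_R\le\varepsilon G_0$ is therefore $\Theta(\frac KN\log\frac1\varepsilon)$. Without truthfulness, the model with the best median gain is optimal after one block.

\subsection{Generalization}\label{general}
The preceding lower bounds use large reports. A natural response is to clip the losses, or to use accuracies as proposed in \cite{sabfl}. This limits the damage but does not remove it.

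\begin{theorem}\label{bounded}
Suppose Assumption \ref{linear} holds, true and reported scores range over $[0,1]^K$, and $Z$ is the probability simplex. There are absolute constants $c,C>0$ such that, for all $K\ge3$ and $1\le f\le V/2$,
\[
\frac{c\,\beta}{\log(e/\beta)}\le\inf_{p\ \mathrm{truthful}}\Reg_f(p)\le\frac{C\beta}{\log(e/\beta)}.
\]
\end{theorem}

For a fixed $\beta$, adding validators does not drive the regret to zero. Maximizing the average report has regret of order $\beta$, so it is not the best truthful rule. The optimal order is attained by a random subcommittee whose size is a random power of two.

\section{Examples}\label{examples}
The results concern all rules at once, and we report no experiments. Table \ref{sets} evaluates them for $K\ge3$. The first two sets have a triangular face, while every face of a zonotope is centrally symmetric. The other rows follow from Theorem \ref{price}.

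\begin{table}[h]
\centering
\caption{Truthful rules with unrestricted reports and $1\le f<V/2$}\label{sets}
\begin{tabular}{|l|c|c|}
\hline
Set of weights (convex hull) & Optimal regret & $\rho(Z)$\\ \hline
Simplex, as in SABFL & $\infty$ & not applicable\\ \hline
Average of exactly $k<K$ models, as in Zeno & $\infty$ & not applicable\\ \hline
$p\ge0$, $\sum_ip_i\le1$ & $\infty$ & $1/K$\\ \hline
At most $k<K$ updates, each with weight $1/k$ & $\infty$ & $k/K$\\ \hline
$p\ge0$, $\|p\|_2\le1$ & $\infty$ & $1/\sqrt K$\\ \hline
$[0,1/K]^K$, as in Algorithm \ref{alg} & $0$ & $1$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{conclusion}
With linear utilities and unrestricted reports, dominant strategy truthfulness and bounded regret against a malicious validator are compatible on a polytope exactly when it is a zonotope. In particular, no choice of rule and rewards provides both on the simplex of three or more workers. We found the exact price for downward closed sets and the optimal order of the regret for bounded scores. The lower bounds concern incentives within one block. They do not exclude weaker equilibrium notions or rewards that use independently verified losses. We have not determined which convex sets other than polytopes admit zero regret.

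\section*{Appendix}
\subsection*{A. Preliminary Results}
By \cite{rochet}, a rule is truthful if and only if each map $v_j\mapsto p(v_j,v_{-j})$ is cyclically monotone, that is, selects subgradients of a convex function. In particular,
\begin{equation}\label{mono}
\ip{v_j'-v_j}{p(v_j',v_{-j})-p(v)}\ge0.
\end{equation}
Cyclic monotonicity is a family of linear inequalities, each involving finitely many values of $p$. Truthfulness is therefore preserved by averages, pointwise limits, translations and positive scalings of the reports. It is also preserved by \emph{restriction}: for a matrix $A$ and a vector $a$, the rule $(x_j)_j\mapsto A^\top p((a+Ax_j)_j)$ is truthful.

By Tychonoff's theorem, the rules $v\mapsto p(sv)$ have a pointwise cluster point as $s\to\infty$. We call it a \emph{scaling limit} of $p$. It turns finite regret into zero regret and replaces $C$ by $0$ in (\ref{fraction}).

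In this section $p$ is any bounded truthful rule. We write $p^\epsilon$ for its convolution, in all variables, with a smooth probability density supported in a ball of radius $\epsilon$. The first lemma shows that this is well defined.

\begin{lemma}\label{regular}
Let $\Delta$ be the diameter of the range of $p$.
\begin{enumerate}
\item[(i)] If some validators each change their report by a vector within distance $\epsilon$ of $\delta z$, where $\delta>0$, then $\ip zp$ decreases by at most $V\Delta\epsilon/\delta$.
\item[(ii)] The rule is Lebesgue measurable. For every $v$ and almost every $t$, it is continuous at $v+t$, and so $p^\epsilon(v+t)\to p(v+t)$.
\item[(iii)] If $\ip z{p(v+t)}=c$ for almost every $t$ near $0$, then $\ip z{p(v)}=c$.
\end{enumerate}
\end{lemma}
\emph{Proof.} For (i), apply (\ref{mono}) to one validator at a time. If every $v_j'$ is within $\epsilon$ of $v_j$, then (i) gives
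\[
p_a(v-\delta e_a)-V\Delta\epsilon/\delta\le p_a(v')\le p_a(v+\delta e_a)+V\Delta\epsilon/\delta.
\]
Hence $p_a$ is continuous at $v$ whenever the nondecreasing function $s\mapsto p_a(v+se_a)$ is continuous at $0$. The discontinuities of $p_a$ thus form a Borel set that meets every line $\{v+se_a\}$ in a countable set. Fubini's theorem gives (ii). For (iii), use (i) with admissible points $t=\pm\delta z+o(\delta)$ and let $\delta\to0$. \done

Let $\partial_{j,z}$ be the derivative with respect to $v_j$ in direction $z$, and let $D_z=\sum_j\partial_{j,z}$. Thus $D_z$ differentiates $p^\epsilon(v+t)$ in $t$. The Jacobian $J_j$ of $p^\epsilon$ in $v_j$ is symmetric and positive semidefinite. The expression $\ip{z''}{\partial_{j,z}\partial_{k,z'}p^\epsilon}$ is then symmetric in $(z,z'')$ and in $(z',z'')$, and hence in $(z,z')$. Summing over $k$ gives
\begin{equation}\label{john}
\partial_{j,z}D_{z'}p^\epsilon=\partial_{j,z'}D_zp^\epsilon .
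\end{equation}
For $\xi\in\R^K$ define the sensitivity $q_\xi=\ip\xi{D_\xi p^\epsilon}=\sum_j\xi^\top J_j\xi\ge0$. The next lemma says that sensitivity travels no faster than the reports do.

\begin{lemma}\label{transport}
Let $v,y$ be profiles, let $Y=\mathrm{conv}(y_1,\dots,y_V)$, and let $\chi\ge0$ be Lipschitz with compact support. Put $\chi^Y(t)=\max_{z\in Y}\chi(t-z)$. Then
\[
\int\chi(t)\,q_\xi(v+y+t)\,dt\le\int\chi^Y(t)\,q_\xi(v+t)\,dt .
\]
\end{lemma}
\emph{Proof.} The function $\chi_s(t)=\max_{z\in Y}\chi(t-(1-s)z)$ is Lipschitz in $(s,t)$. Since $Y$ is convex, $\chi_{s+h}(t-hy_j)\le\chi_s(t)$ for $0\le s\le s+h\le1$. Hence $\partial_s\chi_s-\ip{y_j}{\nabla\chi_s}\le0$ almost everywhere. By (\ref{john}), $\partial_{j,y_j}q_\xi=D_{y_j}(\xi^\top J_j\xi)$. Integration by parts gives, for almost every $s$,
\[
\frac d{ds}\int\chi_s(t)\,q_\xi(v+sy+t)\,dt=\sum_j\int\big(\partial_s\chi_s-\ip{y_j}{\nabla\chi_s}\big)\,\xi^\top J_j\xi\,dt\le0 .
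\]
Now compare $s=0$ with $s=1$. \done

Lemmas \ref{regular} and \ref{transport} also hold in the interior of a cube of reports, provided that all profiles involved stay in the interior.

\begin{lemma}\label{hull}
Let $\Omega\subset\R^K$ be open and convex. If $\ip\xi{p(t)}=c$ for all $t\in\Omega$, then $\ip\xi{p(v)}=c$ for all $v\in\Omega^V$.
\end{lemma}
\emph{Proof.} Let $v^s_j=(1-s)v_1+sv_j$, and let $\chi$ be a smooth probability density supported close to $0$. By Lemma \ref{transport} there is a smooth $\tilde\chi\ge0$ with compact support in $\Omega$ such that, for all $s\in[0,1]$,
\[
\int\chi(t)\,q_\xi(v^s+t)\,dt\le\int\tilde\chi(t)\,q_\xi(t)\,dt=-\int\ip\xi{\nabla\tilde\chi(t)}\ip\xi{p^\epsilon(t)}\,dt .
\]
The right side tends to $0$ as $\epsilon\to0$. Also $\int\chi\sum_j\mathrm{tr}J_j=-\int\ip{\nabla\chi}{p^\epsilon}$ is bounded uniformly in $s$ and $\epsilon$. By the Cauchy--Schwarz inequality,
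\[
\frac d{ds}\int\chi(t)\ip\xi{p^\epsilon(v^s+t)}\,dt=\sum_j\int\chi\,\xi^\top J_j(v_j-v_1)\,dt\to0
\]
uniformly in $s$. So $\int\chi(t)\ip\xi{p(v+t)}\,dt=c$ for every such $\chi$, and Lemma \ref{regular}(iii) applies. \done

The last lemma is the main step. It shows that a piece of decision boundary which no single validator can push to one side must extend to a full line.

\begin{lemma}\label{wall}
Let $K=2$. Write the reports as $(y_j,m_j)$, and write $u(y,m)=p_1$. Let $\mathcal J(r)$ be the jump at $s=0$ of the nondecreasing function $s\mapsto u(s\one,r\one)$. Suppose there are $\delta>0$, an open interval $I$ and a constant $c$ such that $u=c$ whenever all reports but one lie in $(-\delta,0)\times I$. If $\mathcal J\ge\rho$ on $I$, then $\mathcal J\ge\rho$ almost everywhere on $\R$.
\end{lemma}
\emph{Proof.} Take smooth compactly supported probability densities $g_-,g_+$ on $\R$, with $g_-$ supported in $I$. It suffices to prove $\int g_-\mathcal J\le\int g_+\mathcal J$. Let $g$ be the compactly supported function with $g'=g_--g_+$. Let $\omega$ be a smooth probability density supported in $[-\sigma,\sigma]^V$, with $\sigma$ so small that $\mathrm{supp}\,g_-+[-\sigma,\sigma]\subset I$. For $\tau<\delta$ let $\varphi$ be smooth and supported in $[-\tau,\tau]$, with $0\le\varphi\le1=\varphi(0)$. Define
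\[
\Gamma_\pm(y)=\iiint\varphi(s)\,g_\pm(r)\,\omega(m)\,u(y+s\one,m+r\one)\,ds\,dr\,dm,\qquad\Gamma=\Gamma_--\Gamma_+ .
\]
By (\ref{mono}), both $\Gamma_\pm$ are nondecreasing in each $y_j$.

\emph{Step 1: $\Gamma$ is continuously differentiable.} Identity (\ref{john}) reads $\partial_{y_j}D_{e_2}u^\epsilon=\partial_{m_j}D_{e_1}u^\epsilon$. With $u^\epsilon$ in place of $u$, integrating by parts in $r$ and then in $s$ and $m_j$ gives
\[
\partial_{y_j}\Gamma^\epsilon(y)=-\iiint\varphi'(s)\,g(r)\,\partial_j\omega(m)\,u^\epsilon(y+s\one,m+r\one)\,ds\,dr\,dm .
\]
By Lemma \ref{regular}(ii) and dominated convergence, $\Gamma^\epsilon\to\Gamma$ pointwise, the right side converges boundedly to the same expression with $u$, and that expression is continuous in $y$. This proves the claim.

\emph{Step 2: comparison of averaged jumps.} The functions $U_\pm(s)=\iint g_\pm(r)\omega(m)u(s\one,m+r\one)\,dr\,dm$ are defined for almost every $s$ and are nondecreasing. Let the finite measures $\mu_\pm$ be their distributional derivatives. Differentiating $\Gamma(h\one)$ at $h=0$ and using Step 1, we get
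\[
\sum_j\partial_{y_j}\Gamma(0)=\int\varphi\,d\mu_--\int\varphi\,d\mu_+ .
\]
For $h>0$, the hypothesis shows that the region $s<0$ contributes nothing to $\Gamma_-(he_j)-\Gamma_-(0)$. Monotonicity then gives
\[
\Gamma(he_j)-\Gamma(0)\le\Gamma_-(he_j)-\Gamma_-(0)\le\int_0^\tau\big(U_-(s+h)-U_-(s)\big)\,ds\le h\,\mu_-((0,\tau+h]).
\]
Hence $\int\varphi\,d\mu_--\int\varphi\,d\mu_+\le V\mu_-((0,\tau])$. Letting $\tau\to0$ yields $\mu_-(\{0\})\le\mu_+(\{0\})$.

\emph{Step 3: removal of the average over $m$.} Put $A_\pm(m)=-\iint\varphi'(s)g_\pm(r)u(s\one,m+r\one)\,ds\,dr$, so that $\int\varphi\,d\mu_\pm=\int\omega A_\pm$. For the smoothed rule, (\ref{john}) gives $\partial_{m_j}A_\pm^\epsilon=-\iint\varphi\,g_\pm'\,\partial_{y_j}u^\epsilon$. Since $\partial_{y_j}u^\epsilon\ge0$,
\[
\sum_j|\partial_{m_j}A_\pm^\epsilon|\le\iint|g_\pm'|\,D_{e_1}u^\epsilon\,ds\,dr\le\Delta\|g_\pm'\|_1 .
\]
Letting $\epsilon\to0$ gives $|\int\varphi\,d\mu_\pm-A_\pm(0)|\le\sigma\Delta\|g_\pm'\|_1$. As $\tau\to0$ we have $A_\pm(0)\to\int g_\pm\mathcal J$, so $|\mu_\pm(\{0\})-\int g_\pm\mathcal J|\le\sigma\Delta\|g_\pm'\|_1$. Combine this with Step 2 and let $\sigma\to0$. \done

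\subsection*{B. Proof of Theorem \ref{zonotope}}
\emph{(c) implies (b).} In each vote of (\ref{majority}), an honest report supports the outcome that the validator prefers. So $\maj$ is truthful with zero rewards. If more than half of the reports equal $t$, then $\ip t{\maj}=\ip t{z_0}+\sum_k\max(0,\ip{u_k}t)=h_Z(t)$. Clearly (b) implies (a).

\medskip\noindent\emph{(a) implies (c).} Passing to a scaling limit, we may assume $\Reg_1(p)=0$. For a vertex $x$ let $\mathcal N_x$ be the open cone of those $t$ whose unique maximizer is $x$. We claim that $p(v)=x$ whenever all reports but one lie in $\mathcal N_x$. Choose $t\in\mathcal N_x$ so small that $v_j-t\in\mathcal N_x$ for each of these reports. When they are all replaced by $t$, the output is $x$. Restore them one at a time. At each step (\ref{mono}) gives $\ip{v_j-t}{p-x}\ge0$, so the output remains $x$.

From each class of parallel edges of $Z$ choose a longest one, with edge vector $u_k$. Fix one of them, $[x,x+u]$, and a vector $a$ whose set of maximizers is this edge. Let $z\in u^\perp$ be orthogonal to no other $u_k$. The maximizers of $z$ form a vertex or an edge parallel to $u$, and this face is the same for all nearby points of $u^\perp$.

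Restrict the reports to the form $a+y_ju+m_j(z-a)$. This gives a truthful rule in the plane whose first output is $\ip up$. For small $\delta$, the reports with $(y_j,m_j)\in(-\delta,0)\times(-\delta,\delta)$ lie in $\mathcal N_x$, and $\mathcal J=\|u\|^2$ on $(-\delta,\delta)$. Lemma \ref{wall} gives $\mathcal J(r)\ge\|u\|^2$ for values of $r$ arbitrarily close to $1$. So the face of $z$ is an edge of length at least $\|u\|$, and hence of length exactly $\|u\|$.

The function $\alpha(t)-\sum_ku_k\mathbb I[\ip{u_k}t>0]$ is constant on each open cell of the arrangement of the hyperplanes $u_k^\perp$. We have just shown that it does not change across a wall between two cells. It is therefore a constant $z_0$. Thus $h_Z(t)=\ip t{z_0}+\sum_k\max(0,\ip{u_k}t)$, and $Z$ is a zonotope.

\medskip\noindent\emph{Uniqueness.} Let $V=2f+1$ and $\Reg_f(p)=0$. Then $Z$ is a zonotope, and we use induction on its dimension. Dimension zero is trivial. Inequality (\ref{mono}), applied to one validator at a time, gives the following fact.
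\begin{quote}
$(*)$ Suppose that on $\Omega^V$ the rule takes values in a translate of a subspace $L$. If $v,v'\in\Omega^V$ and $v_j'-v_j\in\delta e_i+L^\perp$ for all $j$, with $\delta>0$, then $p_i(v')\ge p_i(v)$.
\end{quote}
First let $L$ be the span of the $u_k$. By $(*)$, $p_i(v)$ lies between the values of $p_i$ at the projections of $v\pm\delta e_i$ onto $L^V$. Since $\maj$ is locally constant at tie-free profiles, it suffices to treat reports in $L$. So we may assume $L=\R^K$.

For $z\ne0$ let $P$ be the face of maximizers of $z$. It is a zonotope of smaller dimension, generated by the $u_k\perp z$. Let $\Omega_z$ be the open convex cone of all $t$ with $\ip{u_k}t\ip{u_k}z>0$ whenever $\ip{u_k}z\ne0$. The maximizers of any $t\in\Omega_z$ lie in $P$. Lemma \ref{hull} with $\xi=z$ then shows that $p\in P$ on $\Omega_z^V$. A pointwise cluster point of $p(\cdot+sz)$ as $s\to\infty$ is thus a truthful rule into $P$. It has zero regret, because for large $s$ the maximizers of $t+sz$ in $Z$ are the maximizers of $t$ in $P$. By induction it is the majority rule of $P$ at tie-free profiles, and that rule agrees with $\maj$ on $\Omega_z^V$. For $v\in\Omega_z^V$, small $\delta$ and all $s>0$, fact $(*)$ gives
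\[
p_i(v-\delta e_i+sz)\le p_i(v)\le p_i(v+\delta e_i+sz).
\]
Hence $E=p-\maj$ vanishes at the tie-free profiles of $\Omega_z^V$.

The open cones $\Omega_z$ cover the unit sphere. So $t\mapsto E^\epsilon(v+t)$ has compact support, uniformly for bounded $v$ and $\epsilon\le1$. Let $\hat E^\epsilon(v,\xi)$ be its Fourier transform, with $\xi\ne0$. Both rules satisfy (\ref{john}). Transforming this identity with $z'=\xi$ and $z\perp\xi$ gives $\partial_{j,z}\hat E^\epsilon=0$. Letting $\epsilon\to0$, we find that $\hat E(v,\xi)$ depends on $v$ only through the numbers $\ip{v_j}\xi$.

If $\xi_i\ne0$, we may therefore replace $v$ by the profile $v'_j=y_je_i$, where $y_j=\ip{v_j}\xi/\xi_i$. Let $y^*$ be the median of the $y_j$. In $v'+t$, lowering every $y_j>y^*$ to $y^*$ creates a majority that reports $t+y^*e_i$, and it does not increase $p_i$. Raising every $y_j<y^*$ to $y^*$ creates such a majority too, and it does not decrease $p_i$. So $p_i(v'+t)=\alpha_i(t+y^*e_i)$ for almost every $t$. The same holds for $\maj$, and hence $\hat E_i(v,\xi)=0$. It follows that $E(v+t)=0$ for almost every $t$. At a tie-free $v$, Lemma \ref{regular}(iii) gives $p(v)=\maj(v)$. \done

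\subsection*{C. Proofs of Theorem \ref{price} and Corollary \ref{rate}}
Both lower bounds follow from one proposition. It says that a rule must have room to give all workers at once what it gives to each of them alone.

\begin{proposition}\label{box}
Let $p$ be a bounded truthful rule with values in $\R_+^K$. Suppose that
\begin{enumerate}
\item[(i)] if all validators but one report $t\le0$, then $p_i=0$ for every $i$ with $t_i<0$;
\item[(ii)] if $t_i>0$ and $t_k\le0$ for all $k\ne i$, then $p_i(t)\ge\rho_i$.
\end{enumerate}
Then $\sup_t\ip c{p(t)}\ge\sum_ic_i\rho_i$ for every vector $c$ with positive entries.
\end{proposition}
\emph{Proof.} We use induction on $K$. The case $K=1$ is (ii). For $K\ge2$ put $c'=(0,c_2,\dots,c_K)$. Fixing the first coordinate of all reports at $0$ gives a rule for $K-1$ workers that satisfies (i) and (ii). Hence $\sup_t\ip{c'}{p(t)}\ge\sum_{i\ge2}c_i\rho_i$.

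Next, $p(v)=0$ whenever all reports but one have strictly negative entries. Indeed, replace these reports by $-\delta\one$ for a small $\delta>0$, so that $p=0$ by (i). Then restore them one at a time. Each change has strictly negative entries, so (\ref{mono}) and $p\ge0$ keep the output at $0$.

Restrict the reports to the form $y_je_1+m_jc'$. The preceding paragraph and (ii) verify the hypotheses of Lemma \ref{wall} with $I=(-1,0)$ and $\rho=\rho_1$. Since $p_1\ge0$ is nondecreasing in the $y_j$, we obtain $p_1(e_1+rc')\ge\rho_1$ for almost every $r$. For each fixed $t$, Lemma \ref{regular}(i) gives $\ip{c'}{p(e_1+rc')}\ge\ip{c'}{p(t)}-O(1/r)$. Add $c_1$ times the first bound to the second, let $r\to\infty$, and take the supremum over $t$. \done

\noindent\emph{Proof of Theorem \ref{price}.} Passing to a scaling limit, we may assume $C=0$. For $t\le0$ we have $h_Z(t)=0$, so (\ref{fraction}) gives (i). If $t_i$ is the only positive entry of $t$, then $h_Z(t)=b_it_i$, which gives (ii) with $\rho_i=\rho b_i$. By Proposition \ref{box} and continuity, $h_Z(c)\ge\ip c{\rho b}$ for all $c\ge0$. For a general $c$ with positive part $c_+$, downward closure gives $h_Z(c)=h_Z(c_+)\ge\ip c{\rho b}$. So no hyperplane separates $\rho b$ from $Z$, and $\rho b\in Z$.

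Conversely, the box lies in $Z$. When a majority reports $t$, its majority rule has gain $\rho(Z)\sum_ib_i\max(0,t_i)\ge\rho(Z)h_Z(t)$. \done

\noindent\emph{Proof of Corollary \ref{rate}.} (a) Let $t$ be the population gains in block $r$. The outcome of each vote is supported by some honest validator. Hence $t_i\ge-\epsilon_r$ for $i\in S_r$, and $t_i\le\epsilon_r$ otherwise. By Jensen's inequality,
\[
G_r\le G_{r-1}-\frac1K\sum_{i\in S_r}t_i\le G_{r-1}-\frac1K\sum_i\max(0,t_i)+\epsilon_r .
\]
Keep only the honest workers in the last sum and take expectations.

(b) Fix a block with current model $\tilde w>0$, and put $G=\tilde w^2$. Form $n$ groups of $N$ workers. Group $a$ submits $x_a\tilde w$ with $x_a\ge0$, which has gain $t_a=G(1-x_a^2)$. The remaining workers submit $\tilde w$. The adversary can realize any $x$ with $\min_ax_a=0$ by leaving a group with $x_a=0$ honest. Restrict the reports to be constant on groups and zero on the remaining workers. The total weights $P_a$ of the groups form a truthful rule, and $\tilde w^+/\tilde w=1-\sum_aP_a(1-x_a)$.

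Suppose that no attack achieves $\tilde w^+\ge(1-\rho)\tilde w$. Then $\sum_aP_a(1-x_a)\ge\rho$ for all such $x$, whatever a single validator reports. In particular $P_ax_a\le1$ for every $a$. Also $P_a\ge\rho$ if $t_a=G$ and all other gains are nonpositive.

Fix the last coordinate of all reports at $0$, and take a scaling limit of the resulting rule for $n-1$ groups. It satisfies (ii) with $\rho_a=\rho$, by the last bound and monotonicity in $t_a$. To check (i), let all validators but one report $(st,0)$, where $t\le0$ and $t_a<0$. Change these reports to $(st+\frac s2|t_a|e_a,G)$. This vector is realized by an admissible $x$ in which $x_a\to\infty$ as $s\to\infty$, so the new value of $P_a$ tends to $0$. By Lemma \ref{regular}(i), the old value exceeds the new one by at most $O(1/s)$. So (i) holds.

Proposition \ref{box} with $c=\one$ now gives $(n-1)\rho\le1$, a contradiction. Hence some attack achieves $\tilde w^+\ge(1-\rho)\tilde w$ in every block. \done

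\subsection*{D. Proof of Theorem \ref{bounded}}
\emph{Upper bound.} Let $\ell=1+\lfloor\frac14\log_2(1/\beta)\rfloor$. Draw $k$ uniformly from $\{1,2,4,\dots,2^{\ell-1}\}$, and then draw $k$ validators independently and uniformly. Select the model with the largest total score, breaking ties in a fixed order. For each draw the rule maximizes a weighted sum of the reports and is truthful. So is the average over draws.

The regret is zero if no draw is malicious. Two or more draws are malicious with probability at most $k^2\beta^2\le\beta^{3/2}$. Fix a malicious validator $j$. The probability that exactly one draw is malicious and that it is $j$ is at most $k/V$. Let $r_k$ be the regret in this event, and put
\[
\Phi(s)=\max_a\{v_{ja}-s(\max_it_i-t_a)\},
\]
which lies in $[0,1]$ for $s\ge0$. The selected model attains $\Phi(k-1)$, so $\Phi(k/2-1)-\Phi(k-1)\ge kr_k/2$ for $k\ge2$. This is the familiar envelope argument for revenue \cite{myerson}. Telescoping and $r_1\le1$ give $\sum_kkr_k\le3$. The regret is therefore at most $3\beta/\ell+\beta^{3/2}=O(\beta/\log(e/\beta))$.

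\medskip\noindent\emph{Lower bound.} Let $p$ be truthful with $\Reg_f(p)\le\eta$, where $0<\eta\le1$, and put $\gamma=\eta\log(e/\eta)$. We prove $\gamma\ge c\beta$, which implies the claim. All constants below are absolute. By giving models $3,\dots,K$ equal scores and adding their weights, we may assume $K=3$. Rescale the reports to $[-40,40]^3$, which multiplies the regret by $80$.

Write $\xi_{ab}=e_b-e_a$ and $\xi=\xi_{12}$. Split the validators into at most $2/\beta$ groups of size at most $f$. Starting from the zero profile, move the groups one after another along the two segments
\[
0\ \longrightarrow\ e_3+\xi\ \longrightarrow\ 2e_3 .
\]
Let $B$ be the group that is currently moving. A \emph{corner} is a profile at an end of one of its segments. The \emph{base} of a corner agrees with it on $B$ and is zero elsewhere. We show that each group changes a certain average of the output by $O(\gamma)$, although the total change is a constant.

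\emph{Step 1: little sensitivity away from ties.} Let $v^0$ be a base; the zero profile is one. In $v^0+t$ all validators but at most $f$ report $t$. Hence $\|p(v^0+t)-\alpha(t)\|_1\le2\min(1,80\eta/d(t))$, where $d(t)$ is the gap between the two largest entries of $t$. The integral of this bound over $[-30,30]^3$ is $O(\gamma)$. There are finitely many bases, so by Lemma \ref{regular}(ii) we can fix $\epsilon$ such that all of them satisfy
\begin{equation}\label{base}
\int_{[-30,30]^3}\|p^\epsilon(v^0+t)-\alpha(t)\|_1\,dt=O(\gamma).
\end{equation}
Let $\chi\ge0$ be supported in this cube with Lipschitz constant $O(1)$, and let $\|z\|\le2$. If $\ip z\alpha$ is locally constant on $\{\chi>0\}$, then $\int\ip z{\nabla\chi}\ip z\alpha=0$. Integration by parts and (\ref{base}) give
\begin{equation}\label{small}
\int\chi(t)\,q_z(v^0+t)\,dt=O(\gamma).
\end{equation}

Fix a smooth probability density $\phi$ supported in $[-1,1]^3$ and invariant under permutations of the coordinates. Consider the triangle with vertices $20e_1,20e_2,20e_3$. For $ab\in\{12,23,31\}$, let $\chi_{ab}$ be the convolution of $\phi$ with the uniform distribution on the side $[20e_a,20e_b]$. Define
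\[
\Theta_{ab}(v)=\int\chi_{ab}(t)\ip{\xi_{ab}}{p^\epsilon(v+t)}\,dt,\quad
A_{ab}(v)=\sum_{j\in B}\int\chi_{ab}(t)J_j(v+t)\,dt,\quad
\lambda_{ab}=\xi_{ab}^\top A_{ab}\xi_{ab}.
\]
Every profile on our path has entries in $[-2,2]$. Within sup distance $3$ of side $ab$, the third coordinate $k$ is never largest. Within sup distance $3$ of a vertex, $\alpha$ is constant. Lemma \ref{transport}, started from the zero profile, and (\ref{small}) therefore give
\[
e_k^\top A_{ab}e_k=O(\gamma),\qquad\int\phi(t-20e_a)\sum_j\mathrm{tr}J_j(sv+t)\,dt=O(\gamma)\quad(0\le s\le1).
\]
Integrating the derivative of $p^\epsilon(sv+t)$ over $s$ and using (\ref{base}), we obtain from the second estimate
\begin{equation}\label{vertex}
\int\phi(t-20e_a)\,p^\epsilon(v+t)\,dt=e_a+O(\gamma).
\end{equation}

\emph{Step 2: a group has comparable influence on the three sides.} By (\ref{john}), the rows of $J_j(v+t)$ are curl free in $t$. Their integrals around the triangle vanish, also after convolution with $\phi$. Thus $\sum_{ab}A_{ab}\xi_{ab}=0$. Each $A_{ab}$ is positive semidefinite, and $A_{ab}\one=0$ because the weights sum to one. The Cauchy--Schwarz inequality gives $|e_k^\top A_{ab}\xi_{ab}|=O(\sqrt{\gamma\lambda_{ab}})$. Expanding in the orthogonal basis $\xi_{ab}$, $\one$, $e_k-\one/3$, we get
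\[
A_{ab}\xi_{ab}=\tfrac12\lambda_{ab}\xi_{ab}+O(\sqrt{\gamma\lambda_{ab}}).
\]
Put $\Lambda=\max_{ab}\lambda_{ab}$. The coordinates of $\sum_{ab}\lambda_{ab}\xi_{ab}$ are the pairwise differences of the $\lambda_{ab}$, so these differences are $O(\sqrt{\gamma\Lambda})$. Hence $\Lambda\le2\lambda_{12}+O(\gamma)$, and
\begin{equation}\label{balance}
\|A_{23}\xi_{23}\|=O(\lambda_{12}+\gamma).
\end{equation}

\emph{Step 3: $\Theta_{12}(v)=O(\gamma)$ at every corner $v$.} Put $t(r)=10(e_1+e_2)+20r\xi$ and $U(r)=\int\phi(t-t(r))\ip\xi{p^\epsilon(v+t)}\,dt$. Integration by parts in $r$ gives
\[
\Theta_{12}(v)=\int_{-1/2}^{1/2}U(r)\,dr=\frac{U(1/2)+U(-1/2)}2-\int\kappa(t)\,q_\xi(v+t)\,dt,
\]
where $\kappa(t)=20\int_{-1/2}^{1/2}r\,\phi(t-t(r))\,dr$. The first term is $O(\gamma)$ by (\ref{vertex}). The function $\kappa$ changes sign when $t_1$ and $t_2$ are exchanged, so it vanishes on the plane $t_1=t_2$. The corner differs from its base $v^0$ by vectors whose convex hull $Y$ lies in $[0,2e_3]$. Hence $|\kappa|^Y$ also vanishes on that plane, and $\alpha$ is locally constant on $\{|\kappa|^Y>0\}$. Lemma \ref{transport} and (\ref{small}) give
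\[
\int|\kappa(t)|\,q_\xi(v+t)\,dt\le\int|\kappa|^Y(t)\,q_\xi(v^0+t)\,dt=O(\gamma).
\]

\emph{Step 4: summing over groups.} On its two segments, group $B$ moves for unit time with velocities $e_3+\xi$ and $e_3-\xi$. With the corresponding sign,
\[
\pm\frac d{ds}\Theta_{12}=\lambda_{12}\pm\xi^\top A_{12}e_3\ge\tfrac12\lambda_{12}-O(\gamma).
\]
By Step 3, $\int_0^1\lambda_{12}\,ds=O(\gamma)$ on each segment. By (\ref{balance}), the move of one group changes $\Theta_{23}$ by $O(\gamma)$. All groups together change it by $O(\gamma/\beta)$.

At the end every validator has moved from $0$ to $2e_3$. By (\ref{base}) for the zero profile, the total change of $\Theta_{23}$ is
\[
\int\chi_{23}(t)\ip{\xi_{23}}{\alpha(t+2e_3)-\alpha(t)}\,dt+O(\gamma)=2\int_{\{-2<t_3-t_2<0\}}\chi_{23}(t)\,dt+O(\gamma).
\]
The last integral is a positive absolute constant. Hence $\gamma\ge c\beta$. \done

\end{document}
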